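# Estimating the Hurst parameter under slow variation: two sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a centered Gaussian process with stationary increments and incremental variance $t^{2H}L(t)$, where $0<H<1$ and $L$ is slowly varying at zero. We study the regression estimators $\hat H_\beta$ that Berzin and León built from the $\beta$-th power (the logarithm if $\beta=0$) of the second derivative of the smoothed path. We assume no smoothness of $L$, only a bound on $\omega(t)=\sup_{1\le x\le 2}|L(xt)/L(t)-1|$. The estimators always converge in probability. The bound $\omega(t)=O((\log\log 1/t)^{-\gamma})$ guarantees almost sure convergence if and only if $\gamma>\max(1+2H,\beta H)$. The bound $\omega(t)=O(t^s)$ guarantees asymptotic normality, with a normalization depending on the process, if and only if $s>1+2H$. No value of $s$ guarantees the square root rate of fractional Brownian motion.

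**Key words:** *almost sure convergence, central limit theorem, Gaussian processes, Hurst parameter, slow variation.*

## 1 Introduction

This work asks how much the size of the incremental variance alone determines about estimators of the Hurst parameter. Berzin and León [4] smooth a fractional Brownian motion (fBm) at several scales $\varepsilon c_i$ and estimate $H$ by regression on functionals of the second derivative. They prove that their estimators $\hat H_\beta$, $\beta>0$, are strongly consistent, that $\hat H_{\log}$ is weakly consistent, and that all are asymptotically normal at rate $\sqrt\varepsilon$. Their final remark suggests, without a precise statement, that the method extends to Gaussian processes with stationary increments and regularly varying incremental variance. We determine which of these conclusions survive, and how slowly the slowly varying factor must vary.

Earlier work obtains the decorrelation of distant increments from further structure. The almost sure theorem of Azaïs and Wschebor [2] and the central limit theorems of [1], [3], [9] and [11] use regularity of the covariance away from the diagonal. Marcus and Rosen [12], [13] use concavity or direct conditions on the covariances of the increments. Viitasaari [16] gives criteria for quadratic variations in terms of norms of the covariance matrix. To our knowledge, sharp conditions involving only the oscillation of the slowly varying factor were not known.

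Let us describe the results. Write $\mathbb E[X(u+t)-X(u)]^2=t^{2H}L(t)$ and put
$$\omega(t)=\sup_{1\le x\le2}\Big|\frac{L(xt)}{L(t)}-1\Big|,\qquad \ell(t)=\log\log(1/t).$$
Slow variation means $\omega(t)\to0$. For $\gamma,s>0$ we consider the conditions, as $t\to0$,
$$(A_\gamma):\ \omega(t)=O(\ell(t)^{-\gamma}),\qquad\qquad (B_s):\ \omega(t)=O(t^s).$$
Set $\hat H_0=\hat H_{\log}$ and fix $\beta\ge0$. We prove the following.

- $\hat H_\beta$ is strongly consistent for all processes satisfying $(A_\gamma)$ if and only if $\gamma>\max(1+2H,\beta H)$.
- Suitably normalized, $\hat H_\beta$ is asymptotically normal for all processes satisfying $(B_s)$ if and only if $s>1+2H$.

The first statement exhibits a critical power $\beta=2+1/H$. Up to this power all the estimators have the same threshold, and beyond it each has its own. It also gives the strong consistency of $\hat H_{\log}$, which [4] does not obtain even for fBm.

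Our hypotheses give no decay of correlations at macroscopic distances, and positive definiteness has to replace it. For the almost sure theorem we combine Gaussian concentration, used for this purpose in [12] and [16], with the Halász–Montgomery argument for large values [14]. For the central limit theorem we use the second order Poincaré inequality of [7] and [15]. The counterexamples replace pieces of the spectral measure of fBm by quadrature formulas.

Section 2 fixes the notation, Section 3 states the results and Section 4 proves them.

## 2 Hypothesis and notation

Throughout, $X$ is a continuous centered Gaussian process with stationary increments and $X(0)=0$. Its incremental variance is $v(t)=|t|^{2H}L(|t|)$, with $0<H<1$ and $L$ slowly varying at zero. Its spectral measure $\mu$ on $(0,\infty)$ is defined by
$$v(t)=v_0t^2+2\int(1-\cos\lambda t)\,\mu(d\lambda).$$
For fBm, $v(t)=|t|^{2H}$, $v_0=0$ and $\mu=\mu_H:=C_H\lambda^{-1-2H}d\lambda$.

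As in [4], $\varphi$ is either a $C^2$ density supported in $[-1,1]$, or $1_{[-1,0]}*1_{[-1,0]}$, which gives the second order increments. In both cases $\psi=\ddot\varphi$ is a finite signed measure, and $\hat\psi(y)=\int e^{-\mathrm ixy}\psi(dx)=-y^2\hat\varphi(y)$. Let $X^\varepsilon=\varepsilon^{-1}\varphi(\cdot/\varepsilon)*X$ and
$$\sigma_\varepsilon^2=\operatorname{var}[\varepsilon^2\ddot X^\varepsilon(u)],\qquad Z_\varepsilon(u)=\frac{\varepsilon^2\ddot X^\varepsilon(u)}{\sigma_\varepsilon}=\frac1{\sigma_\varepsilon}\int X(u-\varepsilon x)\,\psi(dx).$$
The correlation $\rho_\varepsilon$ of this stationary process satisfies
$$\sigma_\varepsilon^2\rho_\varepsilon(t)=-\tfrac12\iint v(t+\varepsilon(y-y'))\,\psi(dy)\psi(dy')=\int\cos(\lambda t)\,|\hat\psi(\varepsilon\lambda)|^2\mu(d\lambda).\tag{1}$$
By [5, Theorem 1.5.2], $v(\varepsilon x)/v(\varepsilon)\to|x|^{2H}$ uniformly on bounded sets. Hence, for a constant $\sigma>0$,
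$$\sigma_\varepsilon^2\sim\sigma^2v(\varepsilon),\qquad \rho_\varepsilon(\varepsilon x)\to\rho_H(x)\ \text{ locally uniformly},\tag{2}$$
where $\rho_H(x)=O(|x|^{2H-4})$ is the correlation obtained for fBm. Consequently the spectral probability $\nu_\varepsilon$ of $Z_\varepsilon(\varepsilon\,\cdot)$ on $(0,\infty)$ converges weakly to
$$\nu_H(dy)=C_H\sigma^{-2}a(y)^2\,\frac{dy}{y},\qquad a(y)=y^{-H}|\hat\psi(y)|.$$

Fix scales $0<c_1<\dots<c_r$ with $r\ge2$. Put $z_i=y_i/\sum_k y_k^2$, where $y_i=\log c_i-\frac1r\sum_k\log c_k$. Then $\sum z_i=0$ and $\sum z_i\log c_i=1$. Chebyshev's sum inequality gives
$$\sum z_ib_i\ge\mathbf c\min_i(b_{i+1}-b_i)>0\quad\text{whenever } b_1<\dots<b_r.\tag{3}$$
We also fix $x_0>0$ so small that, on $(0,2c_rx_0]$, we have $|\hat\varphi|\ge1/2$ and $a$ is strictly increasing.

The estimators of [4] are
$$\hat H_\beta=2+\frac1\beta\sum z_i\log\int_0^1|\ddot X^{\varepsilon c_i}(u)|^\beta du\quad(\beta>0),\qquad \hat H_0=2+\sum z_i\int_0^1\log|\ddot X^{\varepsilon c_i}(u)|\,du.$$
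Let $f_\beta(x)=|x|^\beta$, $f_0(x)=\log|x|$ and $I_\beta(\varepsilon)=\int_0^1f_\beta(Z_\varepsilon(u))du$. Let $H_\varepsilon=\sum z_i\log\sigma_{\varepsilon c_i}$, which tends to $H$ by (2). Then
$$\hat H_\beta=H_\varepsilon+\frac1\beta\sum z_i\log I_\beta(\varepsilon c_i),\qquad \hat H_0=H_\varepsilon+\sum z_iI_0(\varepsilon c_i).\tag{4}$$

We denote by $N^*$ a standard Gaussian variable and by $|E|$ the Lebesgue measure of $E$. The Gaussian space of $X$ is $\mathcal H$. Positive constants $\mathbf C,\mathbf c$ may change from line to line and do not depend on $\varepsilon$, which is always small enough.

## 3 Results

### 3.1 Almost sure convergence

**Theorem 3.1** *Assume $(A_\gamma)$ with $\gamma>1+2H$. Almost surely,*
$$\int_0^1f(Z_\varepsilon(u))\,du\xrightarrow[\varepsilon\to0]{}\mathbb E[f(N^*)]$$
*for $f(x)=\log|x|$ and for every continuous $f$ that is $O(|x|^q)$ at infinity for some $q<\gamma/H$.*

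**Remark:** Both restrictions are sharp. In Section 4.4.2 we show that the convergence can fail for a bounded continuous $f$ when $\gamma=1+2H$, and for $f(x)=|x|^{\gamma/H}$ when $\gamma>1+2H$.

### 3.2 Convergence in law

Fix $\beta\ge0$. Let $g=(f_\beta/\mathbb E f_\beta(N^*)-1)/\beta$ if $\beta>0$, and $g=f_0-\mathbb Ef_0(N^*)$ if $\beta=0$. This function is even and centered. Since $\mathbb E[g(N^*)(N^{*2}-1)]=1$, its Hermite expansion $\sum\hat g_nH_n$ has $\hat g_2=1/2$. Define
$$T_\varepsilon=\sum z_i\int_0^1g(Z_{\varepsilon c_i}(u))\,du,\qquad\tau_\varepsilon^2=\operatorname{var}[T_\varepsilon].$$

**Theorem 3.2** *Assume $(B_s)$ with $s>1+2H$. Then $\tau_\varepsilon^2\ge\mathbf c\,\varepsilon$ and $T_\varepsilon/\tau_\varepsilon\Rightarrow N^*$.*

### 3.3 Estimation of the Hurst parameter

Let $\gamma_\beta=\max(1+2H,\beta H)$.

**Corollary 3.1** *Let $\beta\ge0$.*

1. *$\hat H_\beta\to H$ in probability.*
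2. *Under $(A_\gamma)$ with $\gamma>\gamma_\beta$, $\hat H_\beta\to H$ almost surely.*
3. *Under $(B_s)$ with $s>1+2H$, $(\hat H_\beta-H)/\tau_\varepsilon\Rightarrow N^*$.*

These thresholds are optimal for every $H$, every kernel and every choice of scales.

**Theorem 3.3** *Let $\beta\ge0$.*

1. *There is a process with $L(t)=1+O(\ell(t)^{-\gamma_\beta})$ for which $\limsup_{\varepsilon\to0}\hat H_\beta>H$ almost surely.*
2. *There is a process with $L(t)=1+O(t^{1+2H})$ for which no deterministic centering and scaling makes $\hat H_\beta$ converge in law to $N^*$.*
3. *For every $s>0$, there is a process with $L(t)=1+O(t^s)$ for which $(\hat H_\beta-H)/\sqrt\varepsilon$ is not tight.*

**Remark:** Let $\beta>2+1/H$. For the process in part 1, $\hat H_{\beta'}$ is strongly consistent for every $\beta'<\beta$, while $\hat H_\beta$ is not.

## 4 Proofs

### 4.1 Covariance bounds

Let $K_\varepsilon$ be the operator on $L^2[0,1]$ with kernel $\rho_\varepsilon(u-u')$. Set
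$$m_\varepsilon=\|K_\varepsilon\|=\sup_{\xi\in\mathcal H,\ \mathbb E\xi^2=1}\int_0^1\big(\mathbb E[\xi Z_\varepsilon(u)]\big)^2du,\qquad V_\varepsilon=\int_0^1\!\!\int_0^1\rho_\varepsilon^2(u-u')\,du\,du'.$$

**Lemma 4.1** *For $0<M\le1/\varepsilon$,*
$$V_\varepsilon\le m_\varepsilon\le\frac2M\int_{-M}^M|\rho_\varepsilon(\varepsilon x)|\,dx.$$
*Moreover $m_\varepsilon\to0$, and $\int_0^1f(Z_\varepsilon)\to\mathbb Ef(N^*)$ in $L^2(\Omega)$ whenever $\mathbb Ef(N^*)^2<\infty$.*

*Proof.* The first inequality holds because $K_\varepsilon$ is positive with trace one. For the second, cut $[0,1]$ into $n\le2/(\varepsilon M)$ intervals of length at most $\varepsilon M$, and write $h\in L^2[0,1]$ as the sum of its restrictions $h_k$. By positivity and Young's inequality,
$$\langle K_\varepsilon h,h\rangle\le n\sum_k\langle K_\varepsilon h_k,h_k\rangle\le n\|h\|_2^2\int_{-\varepsilon M}^{\varepsilon M}|\rho_\varepsilon|.$$
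By (2), $\limsup m_\varepsilon\le2\|\rho_H\|_1/M$ for every $M$. Finally, Mehler's formula bounds the variance of $\int_0^1f(Z_\varepsilon)$ by $\mathbb Ef(N^*)^2\sqrt{V_\varepsilon}$. □

For even $f$, Mehler's formula gives the better bound $\mathbb Ef(N^*)^2\,V_\varepsilon$.

**Lemma 4.2** *Put $w=\ell(\varepsilon)^{-\gamma}$ under $(A_\gamma)$, and $w=|\varepsilon x|^s$ under $(B_s)$. For all real $x$,*
$$|\rho_\varepsilon(\varepsilon x)|\le C_1(1+|x|)^{-2}+C_1w|x|^{2H},\tag{5}$$
*with $C_1$ a constant. Consequently, in the two respective cases,*
$$m_\varepsilon\le\mathbf C\,\ell(\varepsilon)^{-\gamma/(1+2H)},\qquad m_\varepsilon\le\mathbf C\,\varepsilon^{s/(1+2H+s)}.\tag{6}$$

*Proof.* Since $|\rho_\varepsilon|\le1$, we may assume $x\ge6$ and $wx^{2H}\le1$. Then $\varepsilon x$ is at most a fixed positive power of $\varepsilon$, so $\omega\le\mathbf Cw$ on $[\varepsilon,\varepsilon x]$. Hence
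$$L(\varepsilon(x-2))/L(\varepsilon)\le(1+\mathbf Cw)^{1+\log_2x}\le\mathbf C,$$
and, for $|y|\le2$,
$$v(\varepsilon(x+y))=\varepsilon^{2H}L(\varepsilon(x-2))\,(x+y)^{2H}\,(1+O(w)).$$
Insert this in (1). The double integral annihilates cubic polynomials, so the main term contributes $O(x^{2H-4})$ to $\rho_\varepsilon(\varepsilon x)$. The error contributes $O(wx^{2H})$. This proves (5).

For (6), apply Lemma 4.1 with $M=\ell(\varepsilon)^{\gamma/(1+2H)}$ and $M=\varepsilon^{-s/(1+2H+s)}$ respectively. □

**Lemma 4.3** *Let $p\ge1$, $0<\eta\le1$ and $J=[u_0,u_0+\varepsilon]$. Then $\|\sup_J|Z_\varepsilon|\|_{L^p(\Omega)}\le\mathbf C_p$, and*
$$\Big\|\sup\big\{|Z_{c\varepsilon}(u)-Z_{c'\varepsilon}(u)|:\ u\in J,\ c,c'\in[\tfrac12,1],\ |c-c'|\le\eta\big\}\Big\|_{L^p(\Omega)}\le\mathbf C_p\,\eta^{H/2}.$$

*Proof.* Let $Y(x)=(X(u_0+\varepsilon x)-X(u_0))/\sqrt{v(\varepsilon)}$ for $|x|\le3$. Potter's bounds [5, Theorem 1.5.6] give $\mathbb E[Y(x)-Y(x')]^2\le\mathbf C|x-x'|^{3H/2}$. By Kolmogorov's criterion, every moment of the $H/2$-Hölder norm of $Y$ is bounded uniformly in $\varepsilon$. Now
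$$\frac{\sigma_{c\varepsilon}}{\sqrt{v(\varepsilon)}}\,Z_{c\varepsilon}(u_0+\varepsilon x)=\int Y(x-cy)\,\psi(dy),$$
so both estimates hold for this product. Taking $L^2$ norms shows that the factor $\sigma_{c\varepsilon}/\sqrt{v(\varepsilon)}$ is uniformly $H/2$-Hölder in $c$. By (2) it is bounded below, so we may divide by it. □

### 4.2 Almost sure convergence

#### 4.2.1 Continuous functions

The critical power comes from the following lemma.

**Lemma 4.4** *Assume $(A_\gamma)$ and let $q>2+1/H$. If $\xi\in\mathcal H$, $\mathbb E\xi^2=1$ and $h(u)=\mathbb E[\xi Z_\varepsilon(u)]$, then*
$$\|h\|_{L^q[0,1]}^2\le\mathbf C\,\ell(\varepsilon)^{-\gamma/(qH)}.$$

*Proof.* Let $w=\ell(\varepsilon)^{-\gamma}$ and $0<b\le1$. Define $M$ by $C_1wM^{2H}=b^2/2$, and note that $\varepsilon M\le1$. Let $E$ be the part of $\{|h|>b\}$ in an interval of length $\varepsilon M$. By the Cauchy–Schwarz inequality and (5),
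$$b^2|E|^2\le\operatorname{var}\Big[\int_E\operatorname{sign}(h)\,Z_\varepsilon\,du\Big]\le2C_1\varepsilon|E|+\tfrac12b^2|E|^2.$$
Thus $|E|\le4C_1\varepsilon b^{-2}$. At most $2/(\varepsilon M)$ such intervals cover $[0,1]$, so
$$|\{u\in[0,1]:|h(u)|>b\}|\le\mathbf C\,w^{1/(2H)}\,b^{-2-1/H}.$$
Since $|h|\le1$, integration against $qb^{q-1}db$ gives $\|h\|_q^q\le\mathbf Cw^{1/(2H)}$. □

*Proof of Theorem 3.1 for continuous $f$.* Fix $q$ with $2+1/H<q<\gamma/H$. Let $\mathcal W(\varepsilon)$ be the Wasserstein distance of order $q$ between the law of $N^*$ and that of $Z_\varepsilon(\cdot)$ under Lebesgue measure on $[0,1]$. It suffices to prove that $\mathcal W(\varepsilon)\to0$ almost surely, and then to let $q$ increase to $\gamma/H$ along a sequence.

By Lemma 4.1 all moments of $Z_\varepsilon(\cdot)$ converge in probability, so $\mathcal W(\varepsilon)\to0$ in probability.

Borell's inequality [6] states the following. If $Z$ is a centered Gaussian element of a separable Banach space and $\Phi$ is 1-Lipschitz, then $\Phi(Z)$ exceeds its median by $\delta$ with probability at most $e^{-\delta^2/(2\varsigma^2)}$. Here $\varsigma$ is the supremum of $\|\mathbb E[\xi Z]\|$ over standard $\xi$ in the Gaussian space. As $\mathcal W(\varepsilon)$ is a 1-Lipschitz function of $Z_\varepsilon\in L^q[0,1]$, Lemma 4.4 gives
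$$\Pr\{\mathcal W(\varepsilon)>2\delta\}\le\exp\big(-\mathbf c\,\delta^2\ell(\varepsilon)^{\gamma/(qH)}\big).$$
Let $t_n=e^{-\sqrt n}$, so that $\ell(t_n)=\frac12\log n$. Since $\gamma>qH$, these probabilities are summable along $t_n$. Hence $\mathcal W(t_n)\to0$ almost surely.

Put $\Delta_n(u)=\sup_{t_{n+1}\le\varepsilon\le t_n}|Z_\varepsilon(u)-Z_{t_n}(u)|$. By Lemma 4.3, $\mathbb E\int_0^1\Delta_n^p\le\mathbf C_pn^{-pH/4}$ for every $p$. The Borel–Cantelli lemma gives
$$n^{H/8}\|\Delta_n\|_{L^q[0,1]}\to0\quad\text{a.s.}\tag{7}$$
Since $\mathcal W(\varepsilon)\le\mathcal W(t_n)+\|\Delta_n\|_q$ on $[t_{n+1},t_n]$, the result follows. □

#### 4.2.2 The logarithm

We need to control the time spent near zero, uniformly in the scale.

**Lemma 4.5** *For every $A\ge1$ there is $p\ge1$ such that, for all $0<y\le1$,*
$$\mathbb E\sup_{1/2\le c\le1}\big|\{u\in[0,1]:|Z_{c\varepsilon}(u)|\le y\}\big|^p\le\mathbf Cy^A.$$

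*Proof.* Fix an integer $N\ge2A+8/H$. We first show that, for distinct $x_1,\dots,x_N\in[0,2]$,
$$\det\big(\rho_\varepsilon(\varepsilon(x_j-x_k))\big)_{j,k}\ge\mathbf c\prod_{j<k}(x_j-x_k)^2.\tag{8}$$
Let $e_k(\lambda)$ be the divided difference of $x\mapsto e^{\mathrm i\lambda x}$ at $x_1,\dots,x_k$. It extends continuously to coinciding nodes. It is entire in $\lambda$ and vanishes at $0$ to order exactly $k-1$, so the $e_k$ are linearly independent.

By compactness, $\int_0^1|\sum b_ke_k|^2d\nu_H\ge\mathbf c$ for all nodes and all real unit vectors $b$. The integrands form a compact subset of $C[0,1]$, so such a bound also holds for $\nu_\varepsilon$. The covariance matrix of the divided differences of $Z_\varepsilon(\varepsilon\,\cdot)$ is therefore bounded below. A triangular change of variables gives (8).

Now fix $u_0$ and $c$. Let $E_c=\{x\in[0,1]:|Z_{c\varepsilon}(u_0+\varepsilon x)|\le2y\}$ and $d=y^{1/(N+1)}$. If $|E_c|>d$, the points of $E_c^N$ whose coordinates are at least $d/(4N)$ apart fill a volume of at least $(d/2)^N$. Markov's inequality and the density bound given by (8) yield
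$$\Pr\{|E_c|>d\}\le\mathbf C\,d^{-N}y^Nd^{-N(N-1)/2}=\mathbf Cy^{N/2}.$$
Apply this on a grid of values of $c$ with mesh $y^{4/H}$. By Lemma 4.3, the oscillation between grid points exceeds $y$ with probability at most $\mathbf Cy^A$. Hence
$$\Pr\Big\{\sup_c\big|\{x\in[0,1]:|Z_{c\varepsilon}(u_0+\varepsilon x)|\le y\}\big|>d\Big\}\le\mathbf Cy^A.$$
For $p=A(N+1)$, the $p$-th moment of this supremum is thus at most $\mathbf Cy^A$. Cover $[0,1]$ by intervals of length $\varepsilon$ and apply Minkowski's inequality. □

*End of the proof of Theorem 3.1.* We use the following case of [8, Theorem 1]. If $\xi_1,\dots,\xi_N$ are jointly Gaussian standard variables whose correlation matrix has largest eigenvalue $p$, and $F\ge0$, then
$$\mathbb E\prod F(\xi_k)\le\big(\mathbb EF(N^*)^p\big)^{N/p}.$$
Take $\xi_k=Z_\varepsilon(k/N)$ and $F=e^{G/(2p)}$, with $G$ bounded and continuous. As $N\to\infty$ we have $p/N\to m_\varepsilon$, whence
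$$\mathbb E\exp\Big(\frac1{2m_\varepsilon}\int_0^1G(Z_\varepsilon)\Big)\le\big(\mathbb Ee^{G(N^*)/2}\big)^{1/m_\varepsilon}.\tag{9}$$

Let $F_\eta(x)=\log^+(\eta/|x|)$, so that $\log|x|=\log\max(|x|,\eta)-F_\eta(x)$. The first term is continuous and has already been treated. It remains to show that, for each $\eta>0$,
$$\limsup_{\varepsilon\to0}\int_0^1F_\eta(Z_\varepsilon)\le4\eta\quad\text{a.s.}$$

Put $\eta_n=n^{-H/8}$ and $G_n=F_\eta-F_{\eta_n}$. For large $n$, the function $G_n$ is bounded and $\eta_n^{-1}$-Lipschitz. So, for $t_{n+1}\le\varepsilon\le t_n$,
$$\int_0^1F_\eta(Z_\varepsilon)\le\int_0^1G_n(Z_{t_n})+\eta_n^{-1}\int_0^1\Delta_n+\sup_{1/2\le c\le1}\int_0^1F_{\eta_n}(Z_{ct_n}).$$

We have $\mathbb Ee^{G_n(N^*)/2}\le\mathbb Ee^{F_\eta(N^*)/2}\le1+\eta$. By (9), the first term exceeds $4\eta$ with probability at most $e^{-\eta/m_{t_n}}$. This is summable by (6), because $\gamma>1+2H$.

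The second term tends to zero by (7).

For the third, write $\int_0^1F_{\eta_n}(Z)=\int_0^{\eta_n}|\{|Z|\le y\}|\,dy/y$. Lemma 4.5 with $A=16/H$ and Minkowski's inequality bound its $p$-th moment by $\mathbf C\eta_n^A=\mathbf Cn^{-2}$. It therefore tends to zero almost surely. □

### 4.3 Convergence in law

From now on we write $Z_i$ for $Z_{\varepsilon c_i}$.

#### 4.3.1 Lower bounds for the variance

The weights $z_i$ have both signs, so cancellation in $T_\varepsilon$ must be controlled. Let $\mathcal G\subset\mathcal H$ be the spectral subspace of the frequencies in $[x_0/\varepsilon,2x_0/\varepsilon]$, and let $Y_i(u)$ be the orthogonal projection of $Z_i(u)$ on $\mathcal G$.

**Lemma 4.6** *There are constants $\delta,\theta\in(0,1)$ with the following properties.*

1. *If all the $Y_i(u)$, $u\in[0,1]$, lie within distance $\delta$ of a subspace of $\mathcal G$ of dimension $d$, then $\tau_\varepsilon^2\ge\mathbf c/d$.*
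2. *The sets $P_i=\{t\in[-1,1]:|\rho_{\varepsilon c_i}(t)|\ge1-\theta\}$ satisfy $\mathbf c\,\varepsilon\le|P_i|\le\mathbf C\tau_\varepsilon^2$.*

*Proof.* 1) The variance of $Y_i(u)$ tends to $\nu_H([c_ix_0,2c_ix_0])$, which is strictly increasing in $i$ by the choice of $x_0$. By (3), $\sum z_i\mathbb EY_i(u)^2$ tends to some $\kappa>0$.

Let $\xi_1,\dots,\xi_d$ be an orthonormal basis of the subspace, $\Pi$ the projection on it, and $Q=\sum(\xi_k^2-1)$. Since $\hat g_2=1/2$,
$$\mathbb E[T_\varepsilon Q]=\sum z_i\int_0^1\|\Pi Y_i(u)\|^2du\ge\kappa-o(1)-\delta^2\sum|z_i|\ge\kappa/2$$
for small $\delta$. As $\mathbb EQ^2=2d$, the Cauchy–Schwarz inequality concludes.

2) The lower bound follows from (2). For the upper bound, consider the pseudo-distance
$$\operatorname{dist}(u,u')=\min_\pm\|Z_i(u)\pm Z_i(u')\|=\sqrt{2-2|\rho_{\varepsilon c_i}(u-u')|}.$$
Choose a maximal family $u_1,\dots,u_n\in[0,1]$ with mutual distances greater than $2\sqrt{2\theta}$. The sets $u_k+P_i$ are disjoint subsets of $[-1,2]$, so $n\le3/|P_i|$.

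On the frequency band defining $\mathcal G$, the $r$ multipliers $|\hat\psi(\varepsilon c_j\lambda)|/\sigma_{\varepsilon c_j}$ are comparable. Hence, for every $j$,
$$\|Y_j(u)\pm Y_j(u_k)\|\le\mathbf C\|Z_i(u)\pm Z_i(u_k)\|.$$
By maximality, every $Y_j(u)$ is within $\mathbf C\sqrt\theta$ of the span of the $rn$ variables $Y_j(u_k)$. For small $\theta$, part 1 gives $\tau_\varepsilon^2\ge\mathbf c|P_i|$. □

#### 4.3.2 Asymptotic normality

*Proof of Theorem 3.2.* Write $T,\tau$ for $T_\varepsilon,\tau_\varepsilon$, and let $m=\max_im_{\varepsilon c_i}$. Lemma 4.6 gives $\tau^2\ge\mathbf c\varepsilon$. Since $s>1+2H$, (6) gives
$$m/\tau\le\mathbf C\varepsilon^{5\alpha}\quad\text{for some }\alpha>0.\tag{10}$$

We first smooth $g$. Let $T^{(n)}$ be the component of $T$ in the $n$-th Wiener chaos. By Mehler's formula and Lemma 4.6,
$$\operatorname{var}[T^{(n)}]\le\mathbf C\,\hat g_n^2\,n!\,\max_i\int_{-1}^1|\rho_{\varepsilon c_i}|^n\le\mathbf C\,\hat g_n^2\,n!\,\big(\tau^2+(1-\theta)^n\big).$$
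So the components with $n>\log^2\varepsilon$ have total variance $o(\tau^2)$. Put $\eta=\varepsilon^\alpha$ and
$$F=\sum_ne^{-n\eta}T^{(n)}=\sum z_i\int_0^1g^\eta(Z_i(u))\,du,\qquad g^\eta(x)=\mathbb E\,g\big(e^{-\eta}x+\sqrt{1-e^{-2\eta}}\,N^*\big).$$
Then $\mathbb E[T-F]^2\le(\eta\log^2\varepsilon)^2\tau^2+o(\tau^2)=o(\tau^2)$, and it suffices to treat $F$.

Let $D$ be the Malliavin derivative, and set $R=(\mathbb E\|DF\|^4)^{1/4}$ and $S=(\mathbb E\|D^2F\|_{op}^4)^{1/4}$. By [15, Theorem 1.1], for centered $F\in\mathbb D^{2,4}$, the Wasserstein distance of order one between $F/\sqrt{\operatorname{var}F}$ and $N^*$ is at most $\mathbf C\,RS/\operatorname{var}F$.

Differentiating the Gaussian kernel twice gives $|(g^\eta)''(x)|\le\mathbf C\eta^{-2}(1+|x|)^{\beta+1}$, including when $\beta=0$. Thus $F\in\mathbb D^{2,4}$, and the variational formula for $m_\varepsilon$ yields
$$\|D^2F\|_{op}\le\mathbf C\,m\,\eta^{-2}\max_i\sup_{[0,1]}(1+|Z_i|)^{\beta+1}.$$
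By Lemma 4.3, $\mathbb E\sup_{[0,1]}|Z_i|^p\le\mathbf C_p/\varepsilon$ for every $p$. Taking $p$ large and using (10), we get
$$S\le\mathbf Cm\eta^{-3}\le\mathbf C\tau\eta^2.$$

Next, $\mathbb E\|DF\|^2=\sum ne^{-2n\eta}\operatorname{var}[T^{(n)}]\le\tau^2/\eta$. The Gaussian Poincaré inequality gives $\operatorname{var}\|DF\|^2\le4S^2R^2$. Hence $R^4\le\tau^4/\eta^2+4S^2R^2$, and so $R^2\le\tau^2/\eta+4S^2$. It follows that $RS/\tau^2\le\mathbf C\eta^{3/2}\to0$. □

### 4.4 Estimation of $H$

*Proof of Corollary 3.1.* Parts 1 and 2 follow from (4), by Lemma 4.1 and Theorem 3.1 respectively.

Under $(B_s)$, summation over dyadic scales gives $L(t)=L_0(1+O(t^s))$ with $L_0>0$. Thus $H_\varepsilon=H+O(\varepsilon^s)$ by (1). Expanding the logarithm in (4) and using that $g$ is even, we obtain
$$\hat H_\beta-H=T_\varepsilon+O(\varepsilon^s)+O_p\big(\max_iV_{\varepsilon c_i}\big).\tag{11}$$
If $s>1+2H$, both errors are $o_p(\tau_\varepsilon)$, by (10) and the bounds $V_\varepsilon\le m_\varepsilon$ and $\tau_\varepsilon^2\ge\mathbf c\varepsilon$. Theorem 3.2 gives part 3. □

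#### 4.4.1 Four processes

Suppose that the restriction of $\mu_H$ to a closed interval $I$ of length $W$ is replaced by a positive measure on $I$ with the same moments of order less than $p$. By Taylor's formula, $v(t)$ changes by at most $\mathbf C_p\,\mu_H(I)\min(1,(Wt)^p)$. We use either two atoms at the endpoints, with $p=2$, or the Gauss quadrature formula with $p/2$ nodes.

For large $j$, let $\Lambda_j=4^j$ and cut $[\Lambda_j,2\Lambda_j]$ into $M_j$ cells of length $W_j=\Lambda_j/M_j$. Make the replacement in the first $N_j$ cells, and leave $\mu_H$ unchanged elsewhere. Then
$$|v(t)-t^{2H}|\le\mathbf C\sum_j\Lambda_j^{-2H}\frac{N_j}{M_j}\min(1,(W_jt)^p).\tag{12}$$
We make four choices.

| Process | $M_j$ | $N_j$ | Rule | $L(t)-1$ |
|---|---|---|---|---|
| (a) | $\lceil\log j\rceil$ | $1$ | endpoints | $O(\ell(t)^{-1-2H})$ |
| (b) | $\lceil(\log j)^{\beta/2}\rceil$ | $M_j$ | endpoints | $O(\ell(t)^{-\beta H})$ |
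| (c) | $2^j$ | $1$ | Gauss, $p=6$ | $O(t^{1+2H})$ |
| (d) | $\lceil\Lambda_j^{s/(2H+s)}\rceil$ | $M_j$ | Gauss, $p>2H+s$ | $O(t^s)$ |

To check the last column, note that for any geometrically growing sequence $W_j$,
$$\sum_jW_j^{-b}\min(1,(W_jt)^p)\le\mathbf Ct^b\qquad(0<b<p).\tag{13}$$
In (c) and (d), the coefficient in (12) is of order $W_j^{-1-4H}$ and $W_j^{-2H-s}$ respectively, so (13) applies directly.

In (a) and (b), it is of order $W_j^{-2H}(\log j)^{-\gamma}$, with $\gamma=1+2H$ and $\gamma=\beta H$ respectively. The indices with $W_j\le t^{-1/2}$ contribute $O(t^{1+H})$. The others satisfy $\log j\ge\ell(t)/2$, and by (13) they contribute $O(t^{2H}\ell(t)^{-\gamma})$.

An atom of mass $w$ at $\lambda$ contributes to $X(t)$ an independent term $\sqrt w\,(\xi(\cos\lambda t-1)+\xi'\sin\lambda t)$, with $\xi,\xi'$ independent standard Gaussian variables. We call $\xi$ the *amplitude* of the atom. It satisfies
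$$\mathbb E[\xi Z_\varepsilon(u)]=\sqrt w\,\sigma_\varepsilon^{-1}\operatorname{Re}\big(e^{\mathrm i\lambda u}\hat\psi(\varepsilon\lambda)\big).\tag{14}$$

#### 4.4.2 Failure of strong consistency

*Proof of Theorem 3.3, part 1.* We shall choose a standard Gaussian combination $\xi_j$ of the amplitudes in the $j$-th band. The events $E_j=\{0\le\xi_j-\sqrt{\log j}\le1\}$ are independent, and $\sum\Pr(E_j)=\infty$.

Any events $G_j$ with $\Pr(G_j\mid E_j)\to1$ then occur infinitely often, almost surely. To see this, put $A_j=E_j\cap G_j$. The Kochen–Stone inequality [10] gives
$$\Pr(\limsup A_j)\ge\limsup_n\frac{\big(\sum_{j\le n}\Pr(A_j)\big)^2}{\sum_{j,k\le n}\Pr(A_j\cap A_k)}=1,$$
because $\Pr(A_j)\sim\Pr(E_j)$ and $\Pr(A_j\cap A_k)\le\Pr(E_j)\Pr(E_k)$ for $j\ne k$.

It thus suffices to find scales $\varepsilon_j\to0$ at which $\Pr(\hat H_\beta>H+\mathbf c\mid E_j)\to1$. At scale $\varepsilon_j$ write
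$$Z_i=\tilde Z_i+\xi_jh_i,\qquad h_i(u)=\mathbb E[\xi_jZ_i(u)].$$
The process $\tilde Z_i$ is independent of $\xi_j$.

*Case $\beta\le2+1/H$.* Take process (a), let $\xi_j$ be the amplitude at $\Lambda_j$, and put $\varepsilon_j=x_0/\Lambda_j$. The mass of this atom is equivalent to $C_H\Lambda_j^{-2H}/(2\log j)$. By (14), uniformly on $E_j$,
$$\xi_jh_i(u)=(b_i+o(1))\cos(\Lambda_ju+\vartheta_i),\qquad b_i=\sqrt{C_H/2}\;\sigma^{-1}a(c_ix_0),$$
for some phases $\vartheta_i$. Here $0<b_1<\dots<b_r$.

The covariance of $\tilde Z_i$ differs from that of $Z_i$ by $O(1/\log j)$, uniformly. Let $f$ be $f_\beta$ or $\min(|x|,1)$. On $E_j$, Mehler's formula bounds the variance of $\int_0^1f(Z_i)$ given $\xi_j$ by $\mathbf C(\sqrt{V_{\varepsilon_jc_i}}+1/\log j)$, which tends to zero. Therefore, in probability given $E_j$,
$$\int_0^1f(Z_i(u))\,du\longrightarrow\frac1{2\pi}\int_0^{2\pi}\mathbb Ef(N^*+b_i\cos\vartheta)\,d\vartheta.$$
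The limit is strictly increasing in $b_i$, since $|N^*+b|$ is stochastically strictly increasing in $|b|$. With $f=f_\beta$, (3) and (4) give the claim. With $f=\min(|x|,1)$, we get the first assertion of the remark after Theorem 3.1.

*Case $\beta>2+1/H$.* Take process (b), and omit the index $j$ from $\Lambda$, $M$ and $W$. The atoms lie at $\lambda_k=kW$, $M\le k\le2M$, and have masses $w_k\asymp\Lambda^{-2H}/M$. Let $\xi_j$ be the normalized combination of their amplitudes with coefficients proportional to $w_k^{-1/2}\lambda_k^{-2}$. Put $\varepsilon_j=x/\Lambda$, where $x$ is small and will be fixed below. By (14),
$$h_i(u)=-B_j(1+o(1))\,(c_ix)^{2-H}\operatorname{Re}\frac1M\sum_{k=M}^{2M}\hat\varphi(c_ixk/M)\,e^{\mathrm ikWu},$$
where $B_j\asymp1$ depends on neither $i$ nor $x$.

The sequence $\hat\varphi(c_ixk/M)-1$ has supremum and total variation $O(x)$. By Abel summation, the real part above equals
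$$\frac1M\sum_{k=M}^{2M}\cos(kWu)+O(x)\min\Big(1,\frac1{M|\sin(Wu/2)|}\Big).$$
For $q>1$, both the cosine average and the minimum have $L^q[0,1]$ norm of exact order $M^{-1/q}$. Recall that $M^{1/\beta}\sim\sqrt{\log j}$. Therefore
$$\sqrt{\log j}\,\|h_i\|_\beta=B_j'\,(c_ix)^{2-H}\big(1+O(x)+o(1)\big),\qquad B_j'\asymp1.$$
Fix $x$ small. The numbers $b_{ij}=(\log j)^{\beta/2}\|h_i\|_\beta^\beta$ are then bounded, and $b_{i+1,j}-b_{ij}\ge\mathbf c$ for large $j$. Also $\sqrt{\log j}\,\|h_i\|_q\to0$ for $1\le q<\beta$.

Since $\|h_i\|_\beta\to0$, Lemma 4.1 gives $\int_0^1|\tilde Z_i|^\beta\to\mathbb E|N^*|^\beta$ in probability. We now use the inequality
$$\big||y+y'|^\beta-|y|^\beta-|y'|^\beta\big|\le\mathbf C\big(|y|^{\beta-1}|y'|+|y||y'|^{\beta-1}\big)$$
with $y=\tilde Z_i(u)$ and $y'=\xi_jh_i(u)$. Given $E_j$, the integral of the right side has expectation tending to zero. Hence, given $E_j$,
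$$I_\beta(\varepsilon_jc_i)=\mathbb E|N^*|^\beta+b_{ij}+o_p(1).$$
Again (3) and (4) give the claim. This also proves the second assertion of the remark after Theorem 3.1. □

#### 4.4.3 Failure of normality and of the square root rate

*Proof of Theorem 3.3, part 2.* Take process (c). By the spectral formula in (1), and by (13) applied to $\Lambda_j$,
$$\big|\sigma_\varepsilon^2\rho_\varepsilon(t)-\sigma^2\varepsilon^{2H}\rho_H(t/\varepsilon)\big|\le\mathbf C\sum_j\Lambda_j^{-2H-1/2}\min\big(1,(\varepsilon\Lambda_j)^4\big)\le\mathbf C\varepsilon^{2H+1/2}.$$
Thus $V_\varepsilon\le\mathbf C\varepsilon$. Let $\varepsilon_j=x_0/\Lambda_j$ and $U_j=2^jT_{\varepsilon_j}$. The sequence $U_j$ is bounded in $L^2$, and (11) gives $2^j(\hat H_\beta-H)=U_j+o_p(1)$.

Let $\xi_j$ be the amplitude of the heaviest atom in the $j$-th band, whose mass is $w_j\asymp2^{-j}\Lambda_j^{-2H}$. Define $h_i$ as before. By (14), $\sup h_i^2=O(2^{-j})$ and
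$$\int_0^1h_i^2\sim\frac{w_j\Lambda_j^{2H}}{2\sigma^2}\,a(c_ix_0)^2.$$
So, by (3), $\kappa_j=2^{j-1}\sum z_i\int_0^1h_i^2$ stays between two positive constants. Since $\mathbb E[H_n(Z_i(u))\mid\xi_j]=h_i(u)^nH_n(\xi_j)$ and $g$ is even,
$$\mathbb E[U_j\mid\xi_j]=\kappa_j(\xi_j^2-1)+O_{L^2}(2^{-j}).$$

Along a subsequence, $\kappa_j\to\kappa>0$ and $U_j\Rightarrow U$. Jensen's inequality and uniform integrability give, for every $y$,
$$\mathbb E(U-y)^+\ge\mathbb E\big(\kappa(N^{*2}-1)-y\big)^+.$$
The right side decays only exponentially in $y$, so $U$ is neither Gaussian nor constant. By the convergence of types theorem, no centering and scaling of $\hat H_\beta$ converges to $N^*$. □

*Proof of Theorem 3.3, part 3.* We may assume $s>1+2H$. Take process (d) and $\varepsilon_j=x_0/\Lambda_j$. The space $\mathcal G$ of Lemma 4.6 then has dimension at most $pM_j$, so
$$\tau_{\varepsilon_j}^2\ge\mathbf c\,\varepsilon_j^{\,s/(2H+s)}.$$
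Hence $\tau_{\varepsilon_j}/\sqrt{\varepsilon_j}\to\infty$, and part 3 of Corollary 3.1 concludes. □

**Final remark:** The thresholds concern classes of processes. An individual process below a threshold may still behave well, for instance under the smoothness hypotheses of [9] or [11]. The normalization $\tau_\varepsilon$ depends on the process, and we have not addressed its estimation from the data.
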